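# Almost superposable, far from achiral: sharp stability for the Chiral Gromov-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chiral Gromov-Wasserstein (CGW) distance between a shape and its mirror image vanishes exactly when the shape is achiral. We ask whether a small value forces the shape to be close to an achiral one. We prove that a normalized shape in $\mathbb R^d$ at distance $\epsilon$ from its mirror image lies within $O(\epsilon^{1/\lceil d/2\rceil})$ of an achiral shape, and that this exponent is optimal. The two standard ways of quantifying chirality are therefore comparable in the plane but not in space, and the obstruction is Diophantine. We also find the optimal exponent for every non-degenerate multilinear Gromov-Wasserstein distance that admits a mirror. For $N$ identical atoms in $\mathbb R^3$, requiring the achiral shape to have $N$ atoms lowers the optimal exponent to $1/4$, and the best linear bound has a constant of order $N^2$. The results for CGW also hold for the Procrustes-Wasserstein distance.

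## 1 Introduction

Measured shapes are never exactly symmetric, so chemists treat chirality as a quantity. There are two classical ways to give it a value [2]. A measure of the *first kind* is the distance to the nearest achiral object, and says how much deformation removes the handedness. A measure of the *second kind* is the distance to the mirror image, and needs only one comparison. Soubrier, Woollard, Warren and Dao Duc [1] recently introduced the CGW distance, together with certified algorithms, and used it to separate the enantiomers of penicillamine. This raises a question: if CGW can barely tell a shape from its mirror image, how close is the shape to being achiral?

To state the problem, we call *shape* a centered probability measure $\mu$ on $\mathbb R^d$, $d\ge2$, with finite covariance $S_\mu=\int xx^Td\mu$. It is *normalized* if $\operatorname{tr}S_\mu=1$. We write $g\mu$ for its pushforward by a linear map $g$. For a finite family $m=(m_i)$ of multilinear forms of degree at least two, [1] defines

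$$\mathrm{GW}_m(\mu,\nu)^2=\min_{(X,Y)}\sum_i\mathbb E\big(m_i(\mathbf X)-m_i(\mathbf Y)\big)^2 .$$

Here $(X,Y)$ is a coupling of $\mu$ and $\nu$, and $(\mathbf X,\mathbf Y)$ consists of independent copies of it. Either argument may be moved by the group $G\subset GL(d)$ preserving all the $m_i$ without changing the distance. The family $(\sqrt t\,\langle\cdot,\cdot\rangle,\sqrt{1-t}\,\det)$, with $0<t<1$ fixed, gives CGW and $G=SO(d)$. The same invariance is shared by the Procrustes-Wasserstein distance

$$\mathrm{PW}(\mu,\nu)=\min_{g\in SO(d)}W_2(\mu,g\nu).$$

Both kinds of measure have been studied for PW. Up to normalization, the squared distance to the mirror image is Petitjean's chiral index [4]. For freely permuted atoms, the squared distance to the nearest achiral configuration is the continuous chirality measure of Zabrodsky and Avnir [3]. Coppersmith and Petitjean [5] showed that, in the plane, an optimal matching with the mirror image can be chosen symmetric. Closest to our question, Petitjean [6] proposed the midpoint of a point set and its optimally superposed mirror image as an achiral reference. He showed that this works in various situations for $d\le2$, and gave sufficient conditions in any dimension. When it works, one distance is exactly half the other. Signed measures, such as the chiral moments of [7], cannot control the distance to achirality because they vanish on some chiral shapes. To our knowledge, no sharp comparison of the two kinds was known for $d\ge3$, even for PW.

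In this paper, we determine the optimal comparison. In Section 2, we show that the exponent for CGW and PW is $1/\lceil d/2\rceil$, with no assumption beyond normalization. In particular, for $d\ge3$ no construction can give an achiral reference at a distance comparable to that of the midpoint. We then express the exponent of a general $\mathrm{GW}_m$ through its invariance group. In Section 3, we treat molecules in $\mathbb R^3$, where the indivisibility of atoms creates a second obstruction.

## 2 Stability of achirality for multilinear Gromov-Wasserstein distances

The statements of this section are proved in Supplementary A. We assume that $m_1$ is *non-degenerate* in the sense of [1]: there is a slot in which inserting a non-zero vector never gives the zero form.

### 2.1 Two measures of chirality

**Definition 1.** A *mirror* for $m$ is a map $\sigma\in GL(d)\setminus G$ with $m_i\circ\sigma=\pm m_i$ for every $i$, where $\sigma$ acts in all slots. The elements of $\sigma G=G\sigma$ are called *odd*. A shape is *achiral* if some odd element preserves it.

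For CGW and PW, we take $\sigma$ to be a reflection, so the odd elements are the orthogonal maps of determinant $-1$.

**Definition 2.** For $D=\mathrm{GW}_m$ or $\mathrm{PW}$, let
$$\chi_D(\mu)=D(\mu,\sigma\mu),\qquad \alpha_D(\mu)=\inf\{D(\mu,\nu):\nu\text{ achiral}\}.$$
An *$N$-cloud* is a measure $\frac1N\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed. We write $\alpha_D^N$ when $\nu$ is restricted to achiral $N$-clouds.

Since $\sigma$ is an isometry for $D$, and $D(\nu,\sigma\nu)=0$ for achiral $\nu$, the triangle inequality gives
$$\chi_D\le2\alpha_D\le 2\alpha_D^N. \tag{1}$$
Our subject is the reverse inequality.

### 2.2 The chiral and Procrustes distances

**Theorem 1.** *Let $D$ be $\mathrm{CGW}$ or $\mathrm{PW}$. There are constants $c,C>0$, depending only on $d$ and $t$, such that every normalized shape satisfies*
$$\alpha_D(\mu)\le C\,\chi_D(\mu)^{1/\lceil d/2\rceil}.$$
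*If $d\ge3$, then for all large integers $q$ there is a shape $\mu_q$, with covariance $I/d$ and support in a fixed ball, such that*
$$\chi_D(\mu_q)\le Cq^{-\lceil d/2\rceil},\qquad \alpha_D(\mu_q)\ge c/q .$$

**Example 1.** The idea behind the extremal shapes can be seen in $\mathbb R^3=\mathbb C\times\mathbb R$. Consider the rotary reflections
$$R_\theta(z,y)=(e^{2\pi \mathrm i\theta}z,-y).$$
Put two ratchet wheels on the same axis, with symmetry groups generated by $R_{1/(2q)}$ and $R_{1/(2q+2)}$. These generators differ by $O(q^{-2})$, so the assembly is within $O(q^{-2})$ of its mirror image. But the two groups share no odd element. An exact odd symmetry requires reshaping the teeth of a wheel, which costs order $1/q$.

Theorem 1 assumes no lower bound on the covariance, so it covers nearly flat shapes. This relies on the following reduction.

**Proposition 1.** *Let $\mu$ be normalized and $\epsilon=\chi_{\mathrm{CGW}}(\mu)$. There is a linear image $\tilde\mu$ of $\mu$ such that $\operatorname{tr}S_{\tilde\mu}\le1$ and*
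$$\chi_{\mathrm{PW}}(\tilde\mu)\le C\epsilon,\qquad \alpha_{\mathrm{CGW}}(\mu)\le C\alpha_{\mathrm{PW}}(\tilde\mu)+C\epsilon^{\min(1,\,2/(d-1))},$$
*with $C=C(d,t)$. If $\mu$ is an $N$-cloud, the same holds with $\alpha^N$ in place of $\alpha$.*

### 2.3 General multilinear forms

The group $H=G\cup\sigma G$ is real algebraic, so a maximal compact subgroup meets each of its components. We may therefore define the *mirror rank*
$$r=\max\big\{\dim\overline{\langle h\rangle}\ :\ h\text{ odd},\ \overline{\langle h\rangle}\text{ compact}\big\}.$$
Since $G$ need not be compact, we work in the class $\mathcal S_L$ of shapes with $L^{-1}I\preceq S_\mu\preceq LI$. The achiral competitors remain unrestricted.

**Theorem 2.** *For every $L\ge1$ there is $C=C(m,\sigma,L)$ such that*
$$\alpha_{\mathrm{GW}_m}(\mu)\le C\,\chi_{\mathrm{GW}_m}(\mu)^{1/(r+1)}\qquad\text{for all }\mu\in\mathcal S_L .$$
*If $r\ge1$, there are shapes $\mu_q$, with a common invertible covariance and support in a fixed ball, such that $\chi_{\mathrm{GW}_m}(\mu_q)\le Cq^{-r-1}$ and $\alpha_{\mathrm{GW}_m}(\mu_q)\ge c/q$ for all large $q$.*

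Together with (1), this shows that the two measures are comparable on every $\mathcal S_L$ exactly when $r=0$.

**Example 2.** An orthogonal map of determinant $-1$ has the eigenvalue $-1$, which leaves $\lfloor(d-1)/2\rfloor$ free rotation angles. Hence $r+1=\lceil d/2\rceil$ for CGW. The same holds for $m=\det$, since compact linear groups are conjugate to subgroups of $O(d)$. In that case, $SL(d)$-invariance extends the bound to all shapes with $\det S_\mu=1$.

For a symplectic form, $r=\lfloor d/4\rfloor$. Indeed, the spectrum of an odd element is invariant under $\lambda\mapsto-1/\lambda$, so unimodular eigenvalues other than $\pm1,\pm\mathrm i$ come in fours. The value is attained using blocks $(z_1,z_2)\mapsto(e^{\mathrm i\theta}\bar z_2,\bar z_1)$.

## 3 Stability with a fixed number of atoms

The achiral shapes in Theorem 1 are obtained by averaging, which splits atoms. For a molecule, one wants a competitor with the same number of atoms. The following result is proved in Supplementary B.

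**Theorem 3.** *Let $d=3$ and let $D$ be $\mathrm{CGW}$ or $\mathrm{PW}$. Every normalized $N$-cloud satisfies*
$$\alpha^N_D(\mu)\le C\min\big(\chi_D(\mu)^{1/4},\ N^2\chi_D(\mu)\big),$$
*where $C$ depends only on $t$. Each bound is optimal in the following sense. For every large power of two $q$, there are normalized $N$-clouds with*

1. *$N=6q^3-1$, $\ \chi_D\le Cq^{-4}$ and $\alpha_D^N\ge c/q$;*
2. *$N=6q-1$, $\ \chi_D\le Cq^{-3}$ and $\alpha_D^N\ge c/q$.*

In these examples, a ratchet wheel forces any odd symmetry of a nearby cloud to have order $2q$. Since $N\equiv-1\pmod{2q}$, at least $2q-1$ atoms must then move to the axis.

*Remark.* For PW, Theorem 3 bounds the continuous chirality measure of [3] by a constant times the fourth root of the chiral index of [4]. No larger exponent works for all $N$.

## 4 Conclusion and discussion

We have determined how much a small distance to the mirror image says about achirality. The loss comes from approximating the angles of an almost-symmetry by rationals with a common denominator. It is therefore absent in the plane, where every odd orthogonal map is a reflection.

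This bears on the algorithms of [1], which approximate $\mathrm{CGW}^2$ with additive error. In $\mathbb R^3$, certifying from $\chi$ alone that a shape is within $\delta$ of an achiral one requires $\chi^2=O(\delta^4)$. If atoms are conserved and the certificate is to hold for all $N$, it requires $\chi^2=O(\delta^8)$. We have not optimized the constants, nor determined the exponent for $\alpha^N$ in dimensions above three.

## References

1. C. Soubrier, G. Woollard, A. Warren, K. Dao Duc. Beyond Procrustes distances: a multilinear Gromov-Wasserstein distance capturing chirality. arXiv:2608.27774, 2026.
2. A. B. Buda, T. Auf der Heyde, K. Mislow. On quantifying chirality. *Angew. Chem. Int. Ed.* 31 (1992), 989–1007.
3. H. Zabrodsky, D. Avnir. Continuous symmetry measures. 4. Chirality. *J. Am. Chem. Soc.* 117 (1995), 462–473.
4. M. Petitjean. Chiral mixtures. *J. Math. Phys.* 43 (2002), 4147–4157.
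5. D. Coppersmith, M. Petitjean. About the optimal density associated to the chiral index of a sample from a bivariate distribution. *C. R. Math.* 340 (2005), 599–604.
6. M. Petitjean. À propos de la référence achirale. *C. R. Chimie* 9 (2006), 1249–1251.
7. E. Pisanty, N. Mayer, A. Ordóñez, A. Löhr, M. Khokhlova. Chiral moments make chiral measures. arXiv:2603.26793, 2026.
8. Z. Zhang, Z. Goldfeld, K. Greenewald, Y. Mroueh, B. K. Sriperumbudur. Gradient flows and Riemannian structure in the Gromov-Wasserstein geometry. arXiv:2407.11800.
9. C. G. Gibson. *Singular Points of Smooth Mappings*. Pitman, 1979.
10. H. Araki, S. Yamagami. An inequality for Hilbert-Schmidt norm. *Comm. Math. Phys.* 81 (1981), 89–96.
11. R. S. Palais. On the existence of slices for actions of non-compact Lie groups. *Ann. of Math.* 73 (1961), 295–323.
12. T. Bröcker, T. tom Dieck. *Representations of Compact Lie Groups*. Springer, 1985.

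## Notation

- $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the $L^2$ norm of a random variable.
- $c,C>0$ may change from line to line. They depend only on fixed data such as $d,t,m,\sigma,L$, and never on $\mu$, $q$ or $N$.
- We use freely that $W_2^2$ is jointly convex, and that $|S_\mu-S_\nu|\le CW_2(\mu,\nu)$ when second moments are bounded.

## A Proofs of Section 2

### Auxiliary results

**Lemma 1.** *Let $T:\mathbb R^r/\mathbb Z^r\to GL(d)$ be a continuous homomorphism, and let $z\in GL(d)$ have finite order and commute with its image. Suppose that $\operatorname{tr}S_\mu\le L$ and $W_2(\mu,zT(\theta)\mu)\le\epsilon$. Then there is a shape $\nu$, invariant under some $zT(\theta_0)$, with $W_2(\mu,\nu)\le C(T,z,L)\,\epsilon^{1/(r+1)}$.*

*Proof.* Take $\nu=\mu$ if $\epsilon=0$, and $\nu=\delta_0$ if $\epsilon>1$. Otherwise let $Q=\lceil\epsilon^{-1/(r+1)}\rceil$. Dirichlet's theorem gives $1\le q\le Q^r$ and $\theta_0\in q^{-1}\mathbb Z^r$ with $|\theta-\theta_0|_\infty\le1/(qQ)$.

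The map $h=zT(\theta_0)$ satisfies $h^n=I$ for $n=q\operatorname{ord}(z)$, and $W_2(\mu,h\mu)\le\epsilon+C/(qQ)$. Its powers lie in a fixed compact group. Hence, for $0\le j<n$,
$$W_2(\mu,h^j\mu)\le Cn\,W_2(\mu,h\mu)\le C(Q^r\epsilon+1/Q)\le C\epsilon^{1/(r+1)}.$$
Take $\nu=\frac1n\sum_{j<n}h^j\mu$. ∎

The next lemma is a local analogue, for general forms, of the comparison for inner products in [8, Lemma 3.2].

**Lemma 2.** *(a) If $\operatorname{tr}S_\mu,\operatorname{tr}S_\nu\le L$, then $\mathrm{GW}_m(\mu,\nu)\le CW_2(\mu,\nu)$.*

*(b) If $\mu\in\mathcal S_L$, $\nu$ is any shape, and $\epsilon=\mathrm{GW}_m(\mu,\nu)\le c$, then $W_2(\mu,g\nu)\le C\epsilon$ for some $g\in G$.*

*Proof.* Changing one argument at a time and using independence gives $\|m_i(\mathbf X)-m_i(\mathbf Y)\|\le C\|X-Y\|$, which proves (a).

For (b), note that every multilinear form $f$ satisfies
$$\|f(\mathbf X)\|=|f\circ S_\mu^{1/2}|\ge c|f|\qquad\text{when }X\sim\mu\in\mathcal S_L. \tag{2}$$
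Take an optimal coupling $(X,Y)$. Put the non-degenerate slot first and write $m_1(x_1,\dots,x_n)=\langle x_1,F(x_2,\dots,x_n)\rangle$. Set
$$B=\mathbb E[F(\mathbf X)F(\mathbf X)^T],\qquad B'=\mathbb E[F(\mathbf X)F(\mathbf Y)^T].$$
By (2) and non-degeneracy, $B\succeq cI$. Moreover,
$$BX_1-B'Y_1=\mathbb E\big[F(\mathbf X)\,(m_1(\mathbf X)-m_1(\mathbf Y))\mid X_1,Y_1\big].$$
Let $A=B^{-1}B'$ and $Z=AY$. Cauchy–Schwarz gives $\|X-Z\|\le C\epsilon$. For small $\epsilon$ the law of $Z$ lies in $\mathcal S_{2L}$, so $A$ is invertible. Since $\|m_i(\mathbf Z)-m_i(\mathbf Y)\|\le C\epsilon$, applying (2) to $Z$ gives $|m_i-m_i\circ A^{-1}|\le C\epsilon$ for all $i$.

The $GL(d)$-orbit of $m$ is semialgebraic, and a semialgebraic orbit of a smooth action is an embedded submanifold [9, Appendix B]. The orbit map is a submersion onto it, so it has a smooth right inverse near $m$ that sends $m$ to $I$. Thus $m\circ A^{-1}=m\circ A'$ with $|A'-I|\le C\epsilon$. Then $g=A'A\in G$, and $\|X-gY\|=\|X-A'Z\|\le C\epsilon$. ∎

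**Lemma 3.** *Let $M_0$ be symmetric, with eigenspaces $E_i$ and eigenvalue gaps at least $c_0>0$. Let $g\in O(d)$ commute with a symmetric $M$ such that $\delta=|M-M_0|\le c$. Then there is $A\in O(d)$ with $|A-I|\le C\delta$ such that $AgA^{-1}$ preserves each $E_i$. The constants depend only on $d$ and $c_0$.*

*Proof.* Let $P_i$ be the orthogonal projection onto $E_i$, and $P_i'$ the spectral projection of $M$ for the corresponding cluster of eigenvalues. The resolvent formula gives $|P_i-P_i'|\le C\delta$, and $g$ commutes with $P_i'$. The matrix $B=\sum_iP_iP_i'$ satisfies $|B-I|\le C\delta$ and $BP_i'=P_iB$. Hence $B^TB$ commutes with each $P_i'$, and $A=B(B^TB)^{-1/2}$ satisfies $AP_i'A^{-1}=P_i$. ∎

### Proof of Proposition 1

Write $S=S_\mu$ and $\Delta=\sqrt{\det S}$, and let $\lambda$ be the least eigenvalue of $S$. Projecting $\mu$ orthogonally along a corresponding eigenvector gives an achiral shape $\mu^\flat$, with
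$$\mathrm{CGW}(\mu,\mu^\flat)\le\lambda+\sqrt{d!}\,\Delta. \tag{3}$$
Normalization gives $\epsilon\le C$ and $\lambda^{d-1}\le d\Delta^2$. If $(1-t)\,d!\,\Delta^2\le\epsilon^2$, then (3) proves the proposition with $\tilde\mu=\delta_0$. Assume from now on the opposite inequality.

*Step 1: an approximate symmetry.* Write an optimal coupling of $\mu$ and $\sigma\mu$ as $(S^{1/2}U,\sigma S^{1/2}V)$. Then $U$ and $V$ have the same law, with covariance $I$, and $K=\mathbb E[VU^T]$ has singular values at most $1$. Expanding the squares as in [1, Section 2.2] gives
$$\epsilon^2=tJ+2(1-t)\,d!\,\Delta^2(1+\det K),\qquad J=2\operatorname{tr}S^2-2\operatorname{tr}(SKSK^T)\ge0 .$$
Thus $\det K<-1/2$. In the polar decomposition $K=OP$, we have $\det O=-1$, and the eigenvalues $p_i$ of $P$ lie in $[|\det K|,1]\subset[1/2,1]$. The covariance of $O^TV-U$ is $2(I-P)$, so
$$\Delta^2\|V-OU\|^2\le2d\,\Delta^2(1+\det K)\le C\epsilon^2 .$$
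Let $a_{ij}$ and $b_{ij}$ be the entries of $S$ and $O^TSO$ in an orthonormal eigenbasis of $P$. Then
$$J=\sum_{i,j}\Big[(1-p_ip_j)(a_{ij}^2+b_{ij}^2)+p_ip_j(a_{ij}-b_{ij})^2\Big].$$
It follows that
$$|OS-SO|^2\le4J,\qquad \|S(V-OU)\|^2=2\sum_{i,j}(1-p_i)b_{ij}^2\le2J .$$
Set $W=(S+\Delta I)/2$, and let $\tilde\mu$ be the law of $WU$. Since $\Delta\le d^{-d/2}$, we have $\operatorname{tr}S_{\tilde\mu}=|W|^2\le1$. The estimates above give
$$\chi_{\mathrm{PW}}(\tilde\mu)\le\|WV-OWU\|\le\|W(V-OU)\|+|WO-OW|\le C\epsilon .$$

*Step 2: returning to $\mu$.* Let $\tilde\nu$ be a shape preserved by an odd $h\in O(d)$, and let $\delta=W_2(\tilde\mu,\tilde\nu)$. We find an achiral $\nu$ with $\mathrm{CGW}(\mu,\nu)\le C\delta$. If $\delta\ge(\lambda+\Delta)/2$, take $\nu=\mu^\flat$ and use (3).

Otherwise, take an optimal coupling $(Z,Z')$ of $\tilde\mu$ and $\tilde\nu$, with $Z=WU$, and set $W'=S_{\tilde\nu}^{1/2}$. For $v\ne0$ we have $|W'v|\ge|Wv|-\delta|v|>0$. So $U'=W'^{-1}Z'$ is defined, has covariance $I$, and has an $h$-invariant law.

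The Araki–Yamagami inequality [10] states that $A\mapsto(A^*A)^{1/2}$ is $\sqrt2$-Lipschitz in Hilbert–Schmidt norm. Applied to $v\mapsto\langle v,Z\rangle$ and $v\mapsto\langle v,Z'\rangle$, it gives $|W-W'|\le\sqrt2\,\delta$. From $W(U-U')=Z-Z'+(W'-W)U'$, we obtain
$$\|S(U-U')\|+\Delta\|U-U'\|\le C\delta. \tag{4}$$

Every $k\in\overline{\langle h\rangle}$ commutes with $W'$, so $|kSk^T-S|\le6\delta$. Let $\bar S$ be the Haar average of $kSk^T$. Concavity of $\log\det$ gives $\det\bar S\ge\det S$. Hence, for some $s\ge0$, the matrix $S'=\bar S-sI$ is positive definite and has determinant $\det S$. We have $s\le6\delta$, since otherwise $S'\prec S$. Thus $|S'-S|\le C\delta$.

Since $S'$ commutes with $h$, the law $\nu$ of $X'=S'^{1/2}U'$ is achiral. With $X=S^{1/2}U$, changing one argument at a time gives
$$\|\langle X_1,X_2\rangle-\langle X_1',X_2'\rangle\|\le2\|S(U-U')\|+|S-S'|,$$
$$\|\det\mathbf X-\det\mathbf X'\|=\Delta\|\det\mathbf U-\det\mathbf U'\|\le C\Delta\|U-U'\|.$$
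By (4), both are at most $C\delta$. Taking the infimum over $\tilde\nu$ proves the claim. In every case the competitor is a linear image of $\mu$ or of $\tilde\nu$, so the argument also applies to $\alpha^N$. ∎

### Proof of Theorem 1

Let $r=\lfloor(d-1)/2\rfloor$. In a suitable orthonormal basis, every odd orthogonal map has the form $zT(\theta)$, where $z$ reverses the last coordinate and $T$ rotates the first $r$ coordinate planes. Lemma 1 gives $\alpha_{\mathrm{PW}}\le C\chi_{\mathrm{PW}}^{1/(r+1)}$ whenever $\operatorname{tr}S_\mu\le1$. Proposition 1 transfers this to CGW, because $\min(1,2/(d-1))\ge1/(r+1)$ and $\chi_{\mathrm{CGW}}$ is bounded. The shapes $\mu_q$ are constructed in the next proof. ∎

### Proof of Theorem 2

**Upper bound.** Let $\mu\in\mathcal S_L$ and $\epsilon=\chi_{\mathrm{GW}_m}(\mu)$. If $\epsilon\ge c$, compare $\mu$ with $\delta_0$. Otherwise Lemma 2 gives an odd $h$ with $W_2(\mu,h\mu)\le C\epsilon$. In particular, $S=S_\mu$ and $S'=hSh^T$ satisfy $|S-S'|\le C\epsilon$.

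The closed group $H$ acts properly on positive definite matrices. Fix such a matrix $S_0$, with compact stabilizer $K$. The slice theorem [11] gives a smooth $H$-equivariant map from an invariant neighborhood of $S_0$ to $H/K$, sending $S_0$ to the coset $K$. Using a local section, write this map near $S_0$ as $S\mapsto a(S)K$, with $a$ smooth and taking values in the identity component $H^0\subset G$.

By compactness, finitely many such neighborhoods suffice for $\mathcal S_L$. After shrinking them, $a$ and its matrix inverse are bounded and Lipschitz on each. For small $\epsilon$, one neighborhood contains both $S$ and $S'$. By equivariance, $k=a(S')^{-1}ha(S)$ is an odd element of $K$. For $\mu'=a(S)^{-1}\mu$, we get
$$W_2(\mu',k\mu')=W_2\big(a(S)^{-1}\mu,\ a(S')^{-1}h\mu\big)\le C\epsilon .$$

We now use the theory of Cartan subgroups [12, Section IV.4]. Each component of a compact Lie group $K$ contains an element $\gamma$ such that, with $\Gamma=\overline{\langle\gamma\rangle}$, every element of that component is $K^0$-conjugate to an element of $\gamma\Gamma^0$. Since the torus $\Gamma^0$ is divisible, this coset contains an element $z$ of finite order. For an odd component, $\dim\Gamma\le r$ by definition.

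After moving $\mu'$ by an element of $K^0\subset G$, Lemma 1 therefore applies, with one of finitely many pairs $(T,z)$ and a torus of dimension at most $r$. The shape it produces is achiral. Lemma 2(a) and $G$-invariance finish the proof of the upper bound.

**Lower bound.** *Step 1: an almost consistent system of characters.* Choose an odd element generating a compact group $\Gamma$ of dimension $r\ge1$. After a linear change of coordinates, which is orthogonal for CGW and PW, we have $\mathbb R^d=E_1\oplus\dots\oplus E_b$ with each $E_i$ equal to $\mathbb C$ or $\mathbb R$, and
$$\Gamma\subset\mathbb T=\{u:|u_i|=1\text{ for all }i\},$$
where $\mathbb T$ acts by coordinatewise multiplication.

Write $\Gamma=U(1)^r\times F$ with $F$ finite, and let $\tau_1,\dots,\tau_r$ be the circle coordinates. Let $\tau_0$ be the character of $\Gamma$ equal to $-1$ on odd elements and $1$ on the others. It depends only on the $F$ coordinate. Extend $\tau_0,\dots,\tau_r$ to characters of $\mathbb T$, and choose characters $\zeta_1,\dots,\zeta_s$ of $\mathbb T$ with common kernel $\Gamma$. Define $\ell=r+1+s$ characters by
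$$\xi_j=\tau_j^{\,q}\,\bar\tau_{j-1}\quad(1\le j\le r),\qquad \xi_{r+1}=\tau_r\xi_r,\qquad \xi_{r+1+i}=\zeta_i\xi_1\quad(1\le i\le s).$$
Let $\deg\xi$ be the sum of the absolute values of the exponents of the complex coordinates in $\xi$. Since $\tau_1,\dots,\tau_r$ have infinite order, $3\le\deg\xi_l\le Cq$ for all $l$ when $q$ is large.

If all $\xi_l(u)=1$, then $u\in\Gamma$ and $\tau_r(u)=1$. Descending induction gives $\tau_j(u)=1$ for all $j\ge0$. So the common kernel of the $\xi_l$ is the finite group $F\cap G$, which does not depend on $q$.

*Step 2: the shape.* For $1\le a\le2\ell$, let
$$\mathbb T_a=\{x:|x_i|=a\sqrt{\dim E_i}\text{ for all }i\},$$
identified with $\mathbb T$ through $u(x)=(x_i/|x_i|)_i$. Let $\gamma_{2l-1}$ and $\gamma_{2l}$ be the measures on $\mathbb T_{2l-1}$ and $\mathbb T_{2l}$ with Haar densities $1+\operatorname{Re}\xi_l$ and $1+\operatorname{Im}\xi_l$. Since $\deg\xi_l\ge3$, each $\gamma_a$ is a centered probability measure with covariance $a^2I$.

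Let $\beta_i$ spread mass $\dim E_i/\rho_i^2$ uniformly on the sphere of radius $\rho_i=(2\ell+i)\sqrt d$ in $E_i$, and put the remaining mass at $0$. Its covariance is the projection $P_i$ onto $E_i$.

Let $\mu_q$ be the average of all the $\gamma_a$ and $\beta_i$. Its support is uniformly bounded, and its covariance is $c_*^2I$ with $c_*$ independent of $q$. Define
$$M(\nu)=\int\frac{xx^T}{|x|}\,d\nu .$$
The integrand, extended by $0$ at the origin, is Lipschitz. Each $M(\gamma_a)$ is scalar and $M(\beta_i)=P_i/\rho_i$. So $M(\mu_q)$ is independent of $q$, and its eigenspaces are exactly the $E_i$.

*Step 3: an almost exact odd symmetry.* Choose an odd $f\in F$, and let
$$h=(e^{\mathrm i\pi/q},\dots,e^{\mathrm i\pi/q^r};f)\in\Gamma.$$
Let $h'$ be the same element with its last angle replaced by $\pi/(q^{r-1}(q+1))$. Then $\xi_l(h)=1$ for $l\ne r+1$, and $\xi_{r+1}(h')=1$. Every piece of $\mu_q$ is thus preserved by $h$ or by $h'$, and
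$$W_2(\mu_q,h\mu_q)\le C|h-h'|\le Cq^{-r-1}. \tag{5}$$

*Step 4: no exact odd symmetry nearby.* We claim that
$$W_2(\mu_q,\nu)\ge c/q\qquad\text{for every achiral }\nu. \tag{6}$$
Suppose that $g\nu=\nu$ with $g$ odd, and that $\delta=W_2(\mu_q,\nu)<c/q$ with $c$ small. The matrix $A_1=c_*S_\nu^{-1/2}$ is within $C\delta$ of $I$. The map $A_1gA_1^{-1}$ preserves $A_1\nu$, whose covariance is scalar. It is therefore orthogonal and commutes with $M(A_1\nu)$.

By Lemma 3, there is a matrix $A$ with $|A-I|\le C\delta$ such that $g'=AgA^{-1}$ is orthogonal and preserves each $E_i$. Thus $g'x=w\,\kappa(x)$, where $w\in\mathbb T$ and $\kappa$ conjugates some of the complex coordinates. The shape $\nu'=A\nu$ is $g'$-invariant, and $W_2(\mu_q,\nu')\le C\delta$.

Fix smooth cutoffs $\phi_a$ that depend only on the moduli $|x_i|$, equal $1$ on $\mathbb T_a$, and are supported in a small neighborhood of it. For a character $\eta$, set
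$$v_l(\nu,\eta)=\Big(\int\phi_{2l-1}\,(\eta\circ u)\,d\nu,\ \int\phi_{2l}\,(\eta\circ u)\,d\nu\Big)\in\mathbb C^2 .$$
Invariance of $\nu'$ gives
$$v_l(\nu',\xi_l)=\xi_l(w)\,v_l(\nu',\xi_l\circ\kappa). \tag{7}$$
The integrands in (7) are $Cq$-Lipschitz, so replacing $\nu'$ by $\mu_q$ changes each side by at most $Cq\delta$. For non-trivial $\eta$, orthogonality of characters gives
$$2(2\ell+b)\,v_l(\mu_q,\eta)=\begin{cases}(1,\mathrm i)&\text{if }\eta=\xi_l,\\(1,-\mathrm i)&\text{if }\eta=\bar\xi_l,\\0&\text{otherwise.}\end{cases}$$
The vectors $(1,\mathrm i)$ and $(1,-\mathrm i)$ are orthogonal in $\mathbb C^2$. For small $c$, equation (7) therefore forces $\xi_l\circ\kappa=\xi_l$. Since $v_l(\nu',\xi_l)\ne0$, it then forces $\xi_l(w)=1$.

If $\kappa$ conjugated a coordinate, no $\xi_l$ would depend on that coordinate, and their common kernel would be infinite. So $\kappa$ is the identity, and $g'=w\in F\cap G$. The odd element $g=A^{-1}wA$ is then within $C\delta$ of $F\cap G$. This finite set is at positive distance from $\sigma G$, a contradiction for small $c$. This proves (6).

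Since $G$ preserves the class of achiral shapes, Lemma 2 turns (5) and (6) into the stated bounds for $\mathrm{GW}_m$. For PW they follow directly. Both (5) and (6) survive a fixed dilation, which gives the covariance $I/d$ required in Theorem 1. ∎

## B Proofs of Section 3

### Auxiliary results

Let $\mu$ be a centered $N$-cloud with $\operatorname{tr}S_\mu\le1$. The clouds constructed below can be recentered afterwards, since this preserves their linear symmetries and does not increase their $W_2$ distance to $\mu$. Part (b) of the next lemma cuts cycles into blocks, as in Rokhlin's lemma.

**Lemma 4.** *Let $g\in O(3)$ and $\eta=W_2(\mu,g\mu)$. There is a $g$-invariant $N$-cloud whose $W_2$ distance to $\mu$ is at most*

*(a) $\eta$, if $g$ is the reflection in a plane;*

*(b) $n\eta+n\sqrt\eta$, if $g^n=I$ with $n\ge2$.*

*Proof.* By Birkhoff's theorem, there is a permutation $\varphi$ with $\sum_ie_i^2=N\eta^2$, where $e_i=|x_{\varphi(i)}-gx_i|$. We treat each cycle $x_0,\dots,x_{k-1}$ of $\varphi$ separately, with indices modulo $k$.

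(a) Let $y_i$ be the coordinate of $x_i$ normal to the plane. If $k$ is odd, some $i$ has $y_iy_{i+1}\ge0$. Project this $x_i$ onto the plane, which moves it by $|y_i|\le|y_i+y_{i+1}|\le e_i$. For either parity, split the remaining points into consecutive pairs $(x_j,x_{j+1})$, and replace $x_{j+1}$ by $gx_j$. The result is invariant, and each $e_j$ has been used at most once.

(b) Let $\mathcal E=\sum|x_i|^2$ and $\mathcal D=\sum e_i^2$, both summed over the cycle. Label the cycle so that $x_0$ has least norm. Write $k=b+an$ with $0\le b<n$, and cut the cycle into an initial block of length $b$ followed by $a$ blocks of length $n$.

In the block starting at $x_s$, replace $x_{s+j}$ by $g^jx_s$. Each point moves by at most the sum of the $e_i$ over its block, so the total squared displacement is at most $n^2\mathcal D$. The full blocks are now invariant.

Let $P$ be the orthogonal projection onto $\ker(g^k-I)$. In the initial block, replace $g^jx_0$ by $g^jPx_0$. Since $g^b=g^k$, this block also becomes invariant. Every eigenvalue of $g^k$ other than $1$ is at distance at least $4/n$ from $1$. Hence
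$$|x_0-Px_0|\le\tfrac n4|x_0-g^kx_0|\le\tfrac n4\sqrt{k\mathcal D},\qquad |x_0-Px_0|\le|x_0|\le\sqrt{\mathcal E/k}.$$
Multiplying these bounds shows that the second replacement has total squared displacement at most $n^2\sqrt{\mathcal E\mathcal D}$. By Cauchy–Schwarz, the sum over all cycles is at most $n^2N\eta$. The triangle inequality for the two replacements proves (b). ∎

### Proof of Theorem 3

By Proposition 1, it suffices to prove the upper bounds for PW when $\operatorname{tr}S_\mu\le1$. Choose coordinates in which $\epsilon=\chi_{\mathrm{PW}}(\mu)=W_2(\mu,R_\theta\mu)$, with $R_\theta$ as in Example 1.

**The exponent $1/4$.** We may assume $0<\epsilon\le1$. Put $\delta=\epsilon^{1/4}$. Dirichlet's theorem gives coprime integers $p,n$ with $1\le n\le\delta^{-3}$ and $|\theta-p/n|\le\delta^3/n$. The odd map $g=R_{p/n}$ satisfies $g^{2n}=I$, and
$$\eta=W_2(\mu,g\mu)\le\delta^4+2\pi\delta^3/n .$$

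If $n\le1/\delta$, then $\eta\le C\delta^2/n^2$, and Lemma 4(b) gives $\alpha^N_{\mathrm{PW}}(\mu)\le C\delta$.

If $n>1/\delta$, every power of $g$ moves $\mu$ by at most $2n\eta\le C\delta$. The even powers form a group of at least $n/2$ rotations about the axis. Hence every rotation about the axis moves $\mu$ by at most $C\delta$, and the rotational average of $\mu$ is within $C\delta$ of $\mu$. This average is preserved by the reflection in any plane containing the axis. Such a reflection therefore moves $\mu$ by at most $C\delta$, and Lemma 4(a) concludes.

**The linear bound.** We may assume $N\ge2$. Collect the coordinates of the atoms into $z\in\mathbb C^N$ and $y\in\mathbb R^N$. For an optimal permutation matrix $\Pi$,
$$|\Pi z-e^{2\pi\mathrm i\theta}z|^2+|\Pi y+y|^2=N\epsilon^2 .$$
The eigenvalues of $\Pi$, and $-1$, are roots of unity of order at most $N$. Distinct such roots are at least $4/N^2$ apart. Let $w$ be one nearest to $e^{2\pi\mathrm i\theta}$. Every other such root is then at least $2/N^2$ from $e^{2\pi\mathrm i\theta}$.

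Let $z'$ and $y'$ be the orthogonal projections of $z$ and $y$ onto $\ker(\Pi-wI)$ and $\ker(\Pi+I)$. The spectral theorem gives
$$|z-z'|^2+|y-y'|^2\le\tfrac14N^4\cdot N\epsilon^2 .$$
The cloud with coordinates $(z',y')$ is invariant under $(z,y)\mapsto(wz,-y)$. Hence $\alpha^N_{\mathrm{PW}}(\mu)\le N^2\epsilon/2$.

**Optimality.** Let $q\ge2$ be a power of two, $p\ge1$ an integer, and $0<\rho\le1/2$. Put $R=R_{1/(2q)}$. Let $\mu$ be the cloud consisting of

- the $R$-orbits of $(1,2)$ and $(2e^{\mathrm i\pi/(2q)},2)$, with each point taken $p$ times;
- a centered regular polygon with $2qp-1$ vertices and radius $\rho$ in the plane $y=0$.

It has $N=6qp-1$ atoms and is centered. Its covariance is $\operatorname{diag}(s_1,s_1,s_2)$, with $5/6\le s_1\le2$ and $8/3\le s_2\le4$. The two orbits are invariant under $R$, and the polygon under $R_{p/(2qp-1)}$. The two parameters differ by $1/(2q(2qp-1))$, so
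$$W_2(\mu,R\mu)\le C\rho/(q^2p). \tag{8}$$

Let $\nu$ be an $N$-cloud preserved by an odd $g\in O(3)$, and suppose that $\delta=W_2(\mu,\nu)<c/q$ with $c$ small. Apply Lemma 3 to $S_\mu$ and $S_\nu$. After a small rotation of $\nu$, we still have $W_2(\mu,\nu)\le C\delta$, and
$$g(z,y)=(w\bar z,y)\qquad\text{or}\qquad g(z,y)=(wz,-y),\qquad\text{with }|w|=1 .$$
Let $\xi=(z/|z|)^q\operatorname{sgn}y$. For $a=1,2$, fix a smooth real function $\phi_a$ of $(|z|,|y|)$ that equals $1$ at $(a,2)$ and is supported within $1/4$ of that point. Set
$$v(\nu)=\Big(\int\phi_1\xi\,d\nu,\ \int\phi_2\xi\,d\nu\Big).$$
Then $v(\mu)=\frac{2qp}N(1,\mathrm i)$ and $|v(\nu)-v(\mu)|\le Cq\delta$.

The first form of $g$ would give $v(\nu)=w^q\,\overline{v(\nu)}$. This is impossible for small $c$, because $(1,\mathrm i)\perp(1,-\mathrm i)$. The second form gives $v(\nu)=-w^qv(\nu)$, so $w^q=-1$. As $q$ is a power of two, $w$ has order exactly $2q$.

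Every $g$-orbit off the axis therefore has exactly $2q$ points. Since $N\equiv-1\pmod{2q}$, at least $2q-1$ atoms of $\nu$ lie on the axis. All atoms of $\mu$ are at distance at least $\rho$ from it, so
$$C\delta\ge\rho\sqrt{(2q-1)/N}\ge\rho/\sqrt{6p}.$$
We have shown that every achiral $N$-cloud $\nu$ satisfies
$$W_2(\mu,\nu)\ge c\min\big(1/q,\ \rho/\sqrt p\big). \tag{9}$$

Normalizing $\mu$ changes (8) and (9) by bounded factors. These estimates apply directly to PW, and Lemma 2 transfers them to CGW. The choices $(p,\rho)=(q^2,1/2)$ and $(p,\rho)=(1,1/q)$ give the two families in the theorem. ∎
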